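\documentclass{article}
\usepackage[compress]{cite}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Routing Two Sources Through a Common Center:\\ Asymptotic Detours and the Absence of Crystallization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of $n$ centers in $\R^d$ when a package travels from a random origin to a random destination through the center that makes its trip shortest. This is the quantization of two sources to a common center with first powers of distances. In the plane, we prove that the least average detour is asymptotic to $K\|g\|_{2/5}\,n^{-3/2}$, where $g$ is the diagonal of the joint density and $K$ is universal, and we find the limiting density of the centers. For $d\ge3$, the order is $n^{-2/(d-1)}$, and a convex program gives the constant within a factor that is at most $2$ and tends to $1$ as $d$ grows. Unlike in ordinary quantization, the optimal planar arrangement is not hexagonal. Every lattice is worse than independent random centers by a factor of order at least $\log n$, and optimal codebooks have no periodic or quasicrystalline local limits. Lattices also fail for powers of distances that are close to one or large.
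\end{abstract}

\section{Introduction}
\subsection{Quantization to a Common Center}
A quantizer represents a random vector by the nearest of $n$ centers. For large $n$, one wants to know how fast the least average distortion decays and what the optimal codebooks look like. Zador's theorem answers the first question \cite{zador,bucklew,graf}. In the plane, the hexagonal pattern answers the second \cite{fejes,gruber01}, and Gersho conjectured that a tiling by congruent cells is optimal in every dimension \cite{gersho}.

Koyuncu \cite{koyuncu} asked the same two questions for $L$ sources $X_1,\ldots,X_L\in\R^d$ that must share a center. The cost of a codebook $U$ is then
\begin{align}\label{general}
\delta(U)=\E\min_{u\in U}\sum_{\ell=1}^L\lambda_\ell\|u-X_\ell\|^r .
\end{align}
He reduced the case $r=2$ to ordinary quantization, and treated $L=2$ by expanding the cost of each sample around its minimizer.

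\subsection{Problem Statement}
Our subject is the case $L=2$, $r=1$, $\lambda_1=\lambda_2=1$, $d\ge2$, in which (\ref{general}) is the length of a trip from $X_1$ to $X_2$ through one center. The cost of a sample is now minimized on a whole segment, so there is no point to expand around. Subtracting the direct distance leaves the \emph{detour}
\begin{align}
D_u(x,y)\triangleq\|x-u\|+\|u-y\|-\|x-y\|,\qquad D_U\triangleq\min_{u\in U}D_u .
\end{align}
Let $f$ be the probability density function (PDF) of $(X_1,X_2)$, and put
\begin{align}
e(U)\triangleq\iint D_U(x,y)f(x,y)\dd x\dd y,\qquad e_n\triangleq\inf_{|U|\le n}e(U).
\end{align}
Under the hypotheses on $f$ stated in each section, we prove the following.
\begin{itemize}
\item In the plane, $n^{3/2}e_n\to K\|g\|_{2/5}$, where $g(x)=f(x,x)$ and $K\in(2.4,8)$ is universal. The optimal point density is proportional to $g^{2/5}$ (Theorem \ref{thmplane}).
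\item For $d\ge3$, $e_n$ has order $n^{-2/(d-1)}$. A convex program determines the constant up to the factor $\Gamma(2+\frac2{d-1})$ (Theorem \ref{thmhigh}).
\item In the plane, independent random centers attain the order $n^{-3/2}$, whereas every lattice costs at least a constant times $n^{-3/2}\log n$ (Theorem \ref{thmlog}).
\item For every $n$ and $d$, every optimal codebook meets all sufficiently long thin slabs (Theorem \ref{thmslab}). In the plane, a lattice patch of bounded relative density can therefore extend over only a bounded number of spacings.
\item For $r>1$ close to one, and for large $r$, optimal planar codebooks have no lattice as a local limit (Theorem \ref{thmpower}).
\end{itemize}

Theorem 2 of \cite{koyuncu} is stated for all $r\ge1$. Read at $r=1$ with equal weights, it predicts an excess cost of order $n^{-2/d}$, and our results show that this is not the true order for $d\ge2$. Its derivation moves the minimum over centers outside the integral over $X_1-X_2$. That step forces all trips with the same midpoint to share a center, whereas a trip may use any center near its segment.

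\subsection{Application Scenarios and Earlier Work}
Our problem is the package routing scenario of \cite{koyuncu} with a cost proportional to distance. In location science it is the continuous form of the one-stop hub problem \cite{sasaki}. Hall and Daganzo \cite{hall} estimated travel distances through terminals on a grid. Campbell \cite{campbell} solved the uniform problem on an interval, and the rectilinear problem with terminals restricted to a rectangular grid. Morrison \cite{morrison} discussed the Euclidean problem and the difficulty of solving it for even two hubs. Wu, Geunes and Nie \cite{wu}, motivated by deliveries and the placement of defibrillators, treated the rectilinear problem on a square exactly for at most two hubs and by simulation for more. We know of no earlier determination of the order of $e_n$ for $d\ge2$. Hubs also appear in the design of networks with short average routes \cite{aldous,dujmovic}, where the budget is on edges. For a location--routing model with a different cost, hexagonal layouts were recently shown to be asymptotically optimal \cite{chenxie}.

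Several of our tools have precedents. Localizing to squares and controlling tails with a random codebook are standard in proofs of Zador's theorem \cite{graf}, and a Lagrangian formulation appears in \cite{gll}. Comparing the insertion and the removal of a center is used in \cite{gruber04,glp}. The empty corridors of a lattice, which cause our logarithm, also cause the one in the periodic Lorentz gas \cite{bleher}. Point sets without long empty corridors are called dense forests, and Adiceam, Solomon and Weiss \cite{asw} showed that cut-and-project quasicrystals are never dense forests.

\subsection{Organization of the Paper}
Section \ref{secprelim} collects the geometry of detours. Sections \ref{secplane} and \ref{sechigh} treat the least average detour in the plane and in higher dimensions. Section \ref{secstructure} concerns the structure of optimal codebooks, and Section \ref{secpower} the powers $r>1$. Section \ref{secconc} lists what remains open.

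\section{Preliminaries}\label{secprelim}
We write $m\triangleq d-1$, $\|g\|_p\triangleq(\int g^p)^{1/p}$, and $V_k$ for the volume of the unit ball of $\R^k$. A \emph{trip} is a pair $(x,y)$, and $t\triangleq\|x-y\|$ is always its length. The positive constants $c,C$ may change from line to line, and never depend on $n$ or on the codebook. From the geometry of numbers we use Minkowski's convex body theorem, and Hermite's bound $\lambda^2\le\frac2{\sqrt3}\Delta$ for the shortest nonzero vector length $\lambda$ of a planar lattice of covolume $\Delta$.

The map $u\mapsto D_u(x,y)$ is $2$-Lipschitz. It does not increase when $u$ is projected onto a closed convex set containing $x$ and $y$, so optimal codebooks exist when $f$ has compact support. The triangle inequality gives
\begin{align}\label{subtrip}
D_u(x,y)\le D_u(x',y')\quad\text{whenever }x',y'\in[x,y].
\end{align}
In particular, $D_u(x,y)\le2\min\{\|x-u\|,\|y-u\|\}$.

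The set $\mathcal E(x,y,\sigma)\triangleq\{u:D_u(x,y)\le\sigma\}$ is an ellipsoid with foci $x,y$. It has one semi-axis $a=\frac12(t+\sigma)$ and $m$ semi-axes $b=\frac12\sqrt{\sigma(2t+\sigma)}$, so its volume is
\begin{align}\label{volume}
A(t,\sigma)\triangleq V_d\,ab^m\asymp\sigma^{m/2}(t+\sigma)^{1+m/2}.
\end{align}
Its support function about the midpoint, at angle $\theta$ to the axis, is $(b^2+\frac{t^2}4\cos^2\theta)^{1/2}\le b+\frac t2|\cos\theta|$. The ellipsoid thus lies within distance $b$ of $[x,y]$, and consequently
\begin{align}\label{far}
\operatorname{dist}(U,[x,y])\ge\rho\quad\Longrightarrow\quad D_U(x,y)\ge\sqrt{t^2+4\rho^2}-t\ge\frac{2\rho^2}{t+\rho}.
\end{align}

Finally, suppose that $W$ contains $N$ independent points whose PDF is at least $p_*$ on the ball of radius $R$ about $x$. Then
\begin{align}\label{void}
\Prob\bigl(D_W(x,y)>\sigma\bigr)\le\exp\bigl(-cNp_*A(\min\{t,R\},\sigma)\bigr),\qquad 0<\sigma\le R .
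\end{align}
Indeed, take $y'\in[x,y]$ at distance $\frac12\min\{t,R\}$ from $x$. The ellipsoid $\mathcal E(x,y',\sigma)$ lies in the ball, lies in $\mathcal E(x,y,\sigma)$ by (\ref{subtrip}), and has volume at least $cA(\min\{t,R\},\sigma)$ by (\ref{volume}).

\section{Detours in the Plane}\label{secplane}
Let $d=2$ and $\jb x\triangleq1+\|x\|$. In this section we assume:
\begin{itemize}
\item[(H1)] $f(x,y)\le C\jb x^{-\beta}\jb y^{-\beta}$ for some $\beta>\frac52$, and there is a function $g$ with $\int|f(x,x+v)-g(x)|\dd x\to0$ as $v\to0$.
\end{itemize}
Given the decay, the second condition holds with $g(x)=f(x,x)$ if $f$ is continuous, and with $g=f_{X_1}f_{X_2}$ if the sources are independent. Note that $g\le C\jb x^{-2\beta}$, so $\int g^{2/5}<\infty$.

A trip of fixed length finds a center with detour of order $n^{-2}$. A trip of length about $n^{-1/2}$ has probability of order $n^{-1}$ and detour of order $n^{-1/2}$. The rare short trips therefore dominate, which explains the role of $g$.

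We start with a computation. Describe a pair $(v,\sigma)\in\R^2\times(0,\infty)$ by the direction of $v$ and the semi-axes $0<b<a$ of $\mathcal E(0,v,\sigma)$. After integrating over the direction, $\mathrm dv\dd\sigma$ becomes $16\pi b\dd a\dd b$. The set $\{\pi ab\le s\}$ then has measure $\frac{32}{3\sqrt\pi}s^{3/2}$, and so
\begin{align}\label{integrals}
\iint\exp\bigl(-\lambda A(\|v\|,\sigma)\bigr)\dd v\dd\sigma=8\lambda^{-3/2},\qquad
\iint\bigl(1-A(\|v\|,\sigma)\bigr)_+\dd v\dd\sigma=\frac{64}{15\sqrt\pi}.
\end{align}

The first lemma will let an arbitrarily small share of random centers take care of all long trips. Fix $\alpha>2$ with $2\beta-\frac32\alpha>2$, and let $p$ be the PDF proportional to $\jb u^{-\alpha}$.

\begin{lemma}\label{lemrandom}
Fix $\eta>0$. Let $W_h$ consist of the origin and $\lceil\eta h^{-2}\rceil$ independent points with PDF $p$. As $h\to0$, the functions
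\[
\Psi_h(x,v,\sigma)\triangleq f(x,x+hv)\,\Prob\bigl(D_{W_h}(x,x+hv)>h\sigma\bigr)
\]
converge in $L^1(\R^2\times\R^2\times(0,\infty))$ to $\Psi\triangleq g(x)\exp(-\eta p(x)A(\|v\|,\sigma))$. In particular, $h^{-3}\E\,e(W_h)\to8\eta^{-3/2}\int gp^{-3/2}<\infty$.
\end{lemma}
\begin{proof}
For $x\ne0$ the probability tends to $\exp(-\eta p(x)A(\|v\|,\sigma))$. By (H1), $\Psi_h\to\Psi$ in measure on bounded sets. Put $y=x+hv$, $R=2\min\{\jb x,\jb y\}$ and $\lambda=\eta h^{-2}R^{-\alpha}$. The center at the origin ensures $D_{W_h}(x,y)\le R$. Applying (\ref{void}) at the endpoint nearer to the origin, we get
\begin{align}\label{void2}
\Prob(D_{W_h}(x,y)>s)\le\exp\bigl(-c\lambda A(\min\{t,R\},s)\bigr)\quad\text{for all }s>0 .
\end{align}
Where $t\le R$, we have $R\asymp\jb x\asymp\jb y$, and hence
\[
\Psi_h\le C\jb x^{-2\beta}\exp\bigl(-c\eta\jb x^{-\alpha}A(\|v\|,\sigma)\bigr).
\]
By (\ref{integrals}), this majorant has integral $C\eta^{-3/2}\int\jb x^{3\alpha/2-2\beta}\dd x<\infty$. Dominated convergence gives $\Psi_h\mathbf 1_{t\le R}\to\Psi$ in $L^1$.

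Where $t>R$, (\ref{void2}) gives $\E D_{W_h}\le C\min\{R,\lambda^{-2}R^{-3}\}$. Our bounds are symmetric in $x$ and $y$, so we may suppose $\|x\|\le\|y\|$. Integrating over $y$ first,
\[
\int\Psi_h\mathbf 1_{t>R}\le C\int R^{2-2\beta}h^{-3}\min\{R,\lambda^{-2}R^{-3}\}\dd x,\qquad R=2\jb x .
\]
The integrand tends to zero pointwise. Since $\min\{R,\lambda^{-2}R^{-3}\}\le\lambda^{-3/2}R^{-2}$, it is dominated by $\eta^{-3/2}R^{3\alpha/2-2\beta}$. The integral therefore tends to zero.
\end{proof}

\begin{lemma}\label{lemsquare}
If $X_1,X_2$ are independent and uniform on $S=[0,1]^2$, then
\[
\frac{64}{15\sqrt\pi}\le\liminf_{n\to\infty} n^{3/2}e_n\le\limsup_{n\to\infty} n^{3/2}e_n<8 .
\]
\end{lemma}
\begin{proof}
For fixed $u,v,\sigma$, the set of $x$ with $D_u(x,x+v)\le\sigma$ has area $A(\|v\|,\sigma)$. Hence
\[
e_n\ge\iint\bigl(\vol(S\cap(S-v))-nA(\|v\|,\sigma)\bigr)_+\dd v\dd\sigma .
\]
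Rescaling $(v,\sigma)$ by $\sqrt n$, Fatou's lemma and (\ref{integrals}) give the lower bound.

For the upper bound, place one independent uniform point in each cell of the square grid of mesh $1/k$. All detours are at most $2\sqrt2/k$, so trips in $S$ use only centers within $Ck^{-1/2}$ of $S$. We keep these $k^2+O(k^{3/2})$ centers. An ellipse that covers fractions $a_i$ of the cells is empty with probability $\prod_i(1-a_i)<\exp(-\sum_ia_i)$. Rescaling by $k$ and dropping the constraint $y\in S$,
\[
k^3\,\E\,e(U)\le\int_S\iint\prod_i\bigl(1-a_i(x,v,\sigma)\bigr)\dd v\dd\sigma\dd x<8,
\]
where the $a_i$ now refer to $\mathcal E(x,x+v,\sigma)$ and the unit grid. The middle term does not depend on $k$.
\end{proof}

We now define the constant. A trip may use a center far from both its endpoints, so we first truncate the cost to make it local. For $T>0$ and a finite, possibly empty, set $P\subset\R^2$, let
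\begin{align}
\phi_T(P,x)\triangleq\int_{\|v\|\le T}\min\{D_P(x,x+v),T\}\dd v\in[0,\pi T^3].
\end{align}
This depends only on the points of $P$ within $2T$ of $x$, and does not increase when points are added. Charging a unit price for each center, we set
\begin{align}\label{omega}
\omega_T\triangleq\inf_{s>0,\,P}\frac1{s^2}\Bigl(\int_{[0,s]^2}\phi_T(P,x)\dd x+|P|\Bigr),\qquad
\omega\triangleq\sup_T\omega_T,\qquad K\triangleq\frac23\Bigl(\frac{3\omega}5\Bigr)^{5/2}.
\end{align}

\begin{lemma}\label{lemprice}
(a) Let $q$ be bounded and continuous with $\inf q>0$. For any finite codebooks $U_h$,
\[
\liminf_{h\to0}\Bigl(h^{-3}e(U_h)+h^2\sum_{u\in U_h}q(u)\Bigr)\ge\omega\int g^{2/5}q^{3/5}.
\]
(b) We have $\omega<\infty$, and there are codebooks $U_h$ with
\begin{align}\label{efficient}
\limsup_{h\to0}\bigl(h^{-3}e(U_h)+h^2|U_h|\bigr)\le\omega\int g^{2/5}.
\end{align}
\end{lemma}
\begin{proof}
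Fix $T>0$ and $\epsilon\in(0,1)$. By Lebesgue's differentiation theorem and Vitali's covering theorem, almost all of $\{g>0\}$ is covered by disjoint closed squares $S_1,S_2,\ldots$ for which there are numbers $g_j\in(0,\|g\|_\infty]$ and $q_j>0$ with
\[
\int_{S_j}|g-g_j|\le\epsilon g_j\vol S_j,\qquad q_j<q\le(1+\epsilon)q_j\ \text{ on }S_j .
\]
Put $M_j=g_j^{2/5}q_j^{3/5}\vol S_j$. H\"older's inequality gives $\int_{S_j}|g^{2/5}-g_j^{2/5}|\le\epsilon^{2/5}g_j^{2/5}\vol S_j$, so $\sum_jM_j\to\int g^{2/5}q^{3/5}$ as $\epsilon\to0$.

Let $\ell_j=h(q_j/g_j)^{1/5}$ and $S_j'=S_j/\ell_j$, and consider the truncated cost
\[
e^{(j)}(U)\triangleq\int_{S_j}\int_{\|v\|\le T\ell_j}\min\{D_U(x,x+v),T\ell_j\}\,f(x,x+v)\dd v\dd x .
\]
By (H1), replacing $f$ with $g_j$ changes this by at most $\pi T^3\ell_j^3(\epsilon g_j\vol S_j+o(1))$ as $h\to0$, uniformly in $U$. We have $h^{-3}g_j\ell_j^3\vol S_j=M_j$ and $h^2q_j=M_j/\vol S_j'$. Rescaling by $\ell_j$ therefore yields
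\begin{align}\label{local}
\Bigl|h^{-3}e^{(j)}(U)+h^2q_j|U|-\frac{M_j}{\vol S_j'}\Bigl(\int_{S_j'}\phi_T(U/\ell_j,x)\dd x+|U|\Bigr)\Bigr|\le\pi T^3\epsilon M_j+o(1).
\end{align}

(a) Fix $k$, and let $U^{(j)}$ be the part of $U_h$ within $2T\ell_j$ of $S_j$. For small $h$, the sets $U^{(1)},\ldots,U^{(k)}$ are disjoint and $q\ge q_j$ on $U^{(j)}$. Also $e(U_h)\ge\sum_{j\le k}e^{(j)}(U^{(j)})$. By (\ref{omega}) and (\ref{local}), the lower limit is at least $(\omega_T-\pi T^3\epsilon)\sum_{j\le k}M_j$. Let $k\to\infty$, $\epsilon\to0$ and $T\to\infty$, in this order.

(b) Part (a) for the unit square, together with Lemma \ref{lemsquare}, shows that $\omega<\infty$. If $g=0$ almost everywhere, (\ref{efficient}) follows from Lemma \ref{lemrandom} with $\eta\to0$. Otherwise we use (\ref{local}) with all $q_j=1$. Choose $(s,P)$ within $\epsilon$ of the infimum $\omega_T$. Cover $S_j'$ by $(1+o(1))s^{-2}\vol S_j'$ translates of $[0,s]^2$, and let $U^{(j)}$ be $\ell_j$ times the union of the corresponding translates of $P$. Then
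\[
h^{-3}e^{(j)}(U^{(j)})+h^2|U^{(j)}|\le(\omega+\epsilon+\pi T^3\epsilon)M_j+o(1).
\]
Let $U=W_h\cup U^{(1)}\cup\cdots\cup U^{(k)}$. Write $D_U=\int_0^\infty\mathbf 1(D_U>\sigma)\dd\sigma$, and use $W_h$ wherever the truncated costs do not apply. Since $\ell_j\ge c_0h$ with $c_0=\|g\|_\infty^{-1/5}$,
\[
h^{-3}\E\,e(U)\le\sum_{j\le k}h^{-3}e^{(j)}(U^{(j)})+\int_G\Psi_h,
\]
where $G$ is the set on which $x\notin S_1\cup\cdots\cup S_k$ or $\max\{\|v\|,\sigma\}>c_0T$. By Lemma \ref{lemrandom},
\[
\limsup_{h\to0}\,\inf_U\bigl(h^{-3}e(U)+h^2|U|\bigr)\le(\omega+\epsilon+\pi T^3\epsilon)\sum_jM_j+\eta+\int_G\Psi .
\]
Let $k\to\infty$, $\epsilon\to0$, $T\to\infty$ and $\eta\to0$, in this order. The last term vanishes in the limit because $\Psi$ is integrable and is zero where $g$ is.
\end{proof}

\begin{theorem}\label{thmplane}
Let $d=2$ and assume (H1). Then
\begin{align}
e_n=K\|g\|_{2/5}\,n^{-3/2}+o(n^{-3/2}),\qquad\text{where}\quad\frac{64}{15\sqrt\pi}\le K<8 .
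\end{align}
If $\|g\|_{2/5}>0$, $|U_n|\le n$ and $e(U_n)/e_n\to1$, then the measure giving mass $1/n$ to each center of $U_n$ converges weakly to the PDF proportional to $g^{2/5}$.
\end{theorem}
\begin{proof}
Put $\nu=\frac35\omega\int g^{2/5}$. Suppose that $U_h$ satisfies (\ref{efficient}), possibly only along a sequence $h\to0$. Let $\psi$ be bounded and continuous. Lemma \ref{lemprice}(a) with $q=1+s\psi$ and small $|s|$ gives
\[
\liminf_{h\to0}\ s\,h^2\sum_{u\in U_h}\psi(u)\ge\omega\int g^{2/5}\bigl((1+s\psi)^{3/5}-1\bigr).
\]
Dividing by $|s|$ and letting $s\to0$ from each side, we obtain
\begin{align}\label{density}
h^2\sum_{u\in U_h}\psi(u)\to\frac35\,\omega\int g^{2/5}\psi .
\end{align}
In particular $h^2|U_h|\to\nu$, and then $h^{-3}e(U_h)\to\frac53\nu-\nu=\frac23\nu$.

Take the codebooks of Lemma \ref{lemprice}(b) with $h^2=(\nu+\epsilon)/n$. They have at most $n$ centers for large $n$. Letting $\epsilon\to0$ gives $\limsup n^{3/2}e_n\le\frac23\nu^{5/2}$. If $\nu>0$, Lemma \ref{lemprice}(a) with $q=1$ and $h^2=\nu/n$ gives the matching lower bound. The limit is thus $\frac23\nu^{5/2}=K\|g\|_{2/5}$, and Lemma \ref{lemsquare} gives the bounds on $K$. In particular $\omega>0$. Finally, an asymptotically optimal sequence satisfies (\ref{efficient}) along $h^2=\nu/n$, so (\ref{density}) applies to it.
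\end{proof}

\begin{example}
Let the origin and the destination be drawn independently from a population density $\rho\le C\jb x^{-\beta}$ with $\beta>\frac52$. Then $e_n\sim K(\int\rho^{4/5})^{5/2}n^{-3/2}$, and the optimal density of centers is proportional to $\rho^{4/5}$. For travel to the nearest facility the exponent is $\frac23$ \cite{graf}, so hubs follow the population more closely than ordinary facilities do.\hfill\qedsymbol
\end{example}

\begin{example}\label{exnoise}
In the noisy observation model of \cite{koyuncu}, let $X_i=X'+N_i$. Here $X'$ is bounded, $N_1,N_2$ are centered Gaussian with covariance $s^2\mathbf I$, and all three are independent. With $Z=\frac12(X_1+X_2)$, we have $g=f_Z/(4\pi s^2)$. The optimal point density is proportional to $f_Z^{2/5}$, compared with $f_Z^{1/2}$ for $r=2$.\hfill\qedsymbol
\end{example}

\section{Detours in Higher Dimensions}\label{sechigh}
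For $d\ge3$ short trips are too rare to matter, and the answer depends on the centers along whole segments. We assume:
\begin{itemize}
\item[(H2)] $f$ is bounded, compactly supported and continuous almost everywhere, and $\E\|X_1-X_2\|^{-1-2/m}<\infty$.
\end{itemize}
The last condition is automatic for $d\ge3$. It also holds for planar sources with disjoint supports. For a continuous PDF $p$ on $\R^d$, define the weighted X-ray transform
\begin{align}
\mathcal Tp(x,y)\triangleq V_m\,t^{1+m/2}\int_0^1\bigl(2s(1-s)\bigr)^{m/2}p\bigl((1-s)x+sy\bigr)\dd s .
\end{align}
Let $x\ne y$, $\sigma_n\to0$, and $p_n\to p$ uniformly. Mapping the ellipsoid affinely onto the unit ball shows that
\begin{align}\label{xray}
\sigma_n^{-m/2}\int_{\mathcal E(x,y,\sigma_n)}p_n\to\mathcal Tp(x,y).
\end{align}
This leads to the following convex program over continuous PDFs:
\begin{align}\label{program}
J\triangleq\inf_p\iint(\mathcal Tp)^{-2/m}f .
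\end{align}

\begin{theorem}\label{thmhigh}
Assume (H2). Then $0<J<\infty$ and
\begin{align}
\frac{d-1}{d+1}\,J\le\liminf_{n\to\infty}n^{\frac2{d-1}}e_n\le\limsup_{n\to\infty}n^{\frac2{d-1}}e_n\le\Gamma\Bigl(\frac{d+1}{d-1}\Bigr)J .
\end{align}
The ratio of the two bounds is $\Gamma(2+\frac2{d-1})$, which equals $2$ for $d=3$ and decreases to $1$.
\end{theorem}
\begin{proof}
Let $f$ be supported in $B\times B$ for a closed ball $B$, and fix a continuous PDF $p_0>0$. On $B\times B$ we have $\mathcal Tp_0\ge ct^{1+m/2}$, so $(\mathcal Tp_0)^{-2/m}f$ is integrable and $J<\infty$. The point $(1-s)X_1+sX_2$ has PDF $z\mapsto\int f(z-sv,z+(1-s)v)\dd v\le C$. Hence $\E\,\mathcal Tp(X_1,X_2)\le C$ for every $p$, and $J>0$ by Jensen's inequality.

For the upper bound, mixing with $p_0$ shows that it suffices to consider $p>0$. Let $W$ consist of the center of $B$ and $n-1$ independent points with PDF $p$. By (\ref{xray}), for almost every trip,
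\[
\Prob(D_W>\sigma n^{-2/m})\to\exp(-\sigma^{m/2}\mathcal Tp).
\]
We have $D_W\le R\triangleq2\operatorname{diam}B$, so (\ref{void}) bounds this probability by $\exp(-c\sigma^{m/2}t^{1+m/2})$ for all $\sigma$. The integral of the bound over $\sigma$ is $Ct^{-1-2/m}$, which is integrable against $f$. By dominated convergence, $n^{2/m}\E\,e(W)\to\Gamma(1+\frac2m)\iint(\mathcal Tp)^{-2/m}f$.

For the lower bound, let $U_n\subset B$ be optimal, and pass to a subsequence along which $n^{2/m}e_n$ tends to its lower limit $\Lambda_0$. Let $f_\eta(x,y)$ be the infimum of $f(x',y')$ over $\|x'-x\|,\|y'-y\|<\eta$. Then $f_\eta\uparrow f$ almost everywhere as $\eta\downarrow0$. Let $\xi$ be a random vector with a continuous PDF $\chi$ supported in $\{\|\xi\|<\eta\}$. Translating the trips and the centers together gives $e_n\ge\iint f_\eta\,\E D_{U_n+\xi}$. The PDFs $p_n=|U_n|^{-1}\sum_{u\in U_n}\chi(\cdot-u)$ are uniformly bounded and equicontinuous, with a common compact support. Along a further subsequence they converge uniformly to a PDF $p$. The union bound gives
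\[
\Prob\bigl(D_{U_n+\xi}(x,y)>\sigma n^{-2/m}\bigr)\ge1-n\int_{\mathcal E(x,y,\sigma n^{-2/m})}p_n .
\]
By (\ref{xray}) and Fatou's lemma,
\[
\Lambda_0\ge\iint f_\eta\int_0^\infty(1-\sigma^{m/2}\mathcal Tp)_+\dd\sigma=\frac m{m+2}\iint(\mathcal Tp)^{-2/m}f_\eta .
\]
Now use $(1-\epsilon)p+\epsilon p_0$ in (\ref{program}), and split $f=f_\eta+(f-f_\eta)$. This gives
\[
J\le(1-\epsilon)^{-2/m}\,\frac{m+2}m\,\Lambda_0+\epsilon^{-2/m}\iint(\mathcal Tp_0)^{-2/m}(f-f_\eta).
\]
Letting $\eta\to0$ and then $\epsilon\to0$ completes the proof.
\end{proof}

\section{The Structure of Optimal Codebooks}\label{secstructure}
\subsection{Crystals and Quasicrystals Lose a Logarithm}\label{seclog}
Let $d=2$. A \emph{periodic set} is a finite union of translates of one lattice. A \emph{cut-and-project set}, the usual model of a quasicrystal, has the form $\{z:(z,z^*)\in\mathcal L,\ z^*\in O\}$, where $\mathcal L$ is a translated lattice in $\R^2\times\R^k$ and $O$ is bounded.

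Any such set $P$ misses a periodic family of parallel open strips. If $P$ is periodic and $\kappa\ne0$ is in the dual lattice, then $\kappa^Tz$ takes finitely many values modulo $1$ on $P$. For cut-and-project sets we follow \cite[Theorem 1.1]{asw}. By Minkowski's theorem, the dual lattice has nonzero vectors $(\kappa,\kappa^*)$ with $\kappa^*$ arbitrarily small, and $\kappa\ne0$ once $\kappa^*$ is small enough. Since $\kappa^Tz+(\kappa^*)^Tz^*$ is constant modulo $1$ on $\mathcal L$, we can confine $\kappa^Tz$, $z\in P$, to an interval of length $\frac12$ modulo $1$.

\begin{theorem}\label{thmlog}
Let $d=2$, and let $f$ be bounded below by a positive constant on $B\times B$ for some disk $B$. For all large $n$, the bound
\begin{align}
e(U)\ge c\,n^{-3/2}\log n
\end{align}
holds in each of the following cases.
\begin{itemize}
\item[(a)] $|U|\le n$, and $U$ coincides in $B$ with a translated lattice. The constant does not depend on the lattice.
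\item[(b)] $U\cap B\subset n^{-1/2}P$ for a fixed periodic or cut-and-project set $P$. The constant may depend on $P$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $B$ have radius $R$, and write $sB$ for the concentric disk of radius $sR$. We claim that $U\cap B$ misses a periodic family of parallel open strips whose width $w$ and period are both of order $n^{-1/2}$. In case (b) this was shown above. In case (a), let $w_0$ be the spacing of the lattice rows parallel to a shortest vector. By Hermite's bound, points within a row are at most $\frac2{\sqrt3}w_0$ apart, so every point of the plane is within $w_0$ of the translated lattice. Either $w_0\ge R/2$, or $n$ disks of radius $w_0$ cover $\frac12B$. In both cases $w_0\ge R/(2\sqrt n)$. We subdivide the gaps between rows into equal strips of width $w\in[R/(2\sqrt n),R/\sqrt n]$, which proves the claim.

The middle halves of the strips cover a fixed fraction of $\frac14B$. Let $x\in\frac14B$ lie in one of them. Let $y$ lie in the same middle half, at a distance $s\in[w,R/4]$ from $x$ measured along the strip. For large $n$, the segment $[x,y]$ is at distance at least $w/4$ from $U$, so $D_U(x,y)\ge cw^2/s$ by (\ref{far}). Hence
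\[
e(U)\ge c\,w\int_w^{R/4}\frac{w^2}s\dd s\ge c\,n^{-3/2}\log n .\qedhere
\]
\end{proof}

Under (H1), the random codebook of Lemma \ref{lemrandom} thus beats every lattice, including the hexagonal one, by an unbounded factor.

\subsection{Optimal Codebooks Do Not Crystallize}
Theorem \ref{thmlog} leaves open whether an optimal codebook could contain some large crystalline regions. We now bound their size, for every $n$ and every $d\ge2$. We assume:
\begin{itemize}
\item[(H3)] For a compact convex set $\Omega$ with nonempty interior, $f$ lies between two positive constants on $\Omega\times\Omega$ and vanishes elsewhere.
\end{itemize}
Put $\gamma_n=n^{-3/2}$ for $d=2$ and $\gamma_n=n^{-2/(d-1)}$ for $d\ge3$. Comparing $f$ with the uniform PDF, Theorems \ref{thmplane} and \ref{thmhigh} give $e_n\le C\gamma_n$.

We first show that some center is cheap to remove. The idea is that the two ends of a trip, regarded as trips of their own, supply two different good centers.

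\begin{lemma}\label{lemremove}
Every $U\subset\Omega$ with $|U|=n\ge2$ has a center $u$ with
\[
e(U\setminus\{u\})-e(U)\le\frac Cn\bigl(e(U)+n^{-1-1/d}\bigr).
\]
\end{lemma}
\begin{proof}
Detours are bounded, so we may assume that $n$ is large. Let $h=C_0n^{-1/d}$, and let $U'$ be the set of centers that have another center within distance $h$. The balls of radius $h/2$ about the remaining centers are disjoint, so $|U'|\ge n/2$ for a suitable $C_0$. For a trip $(x,y)$, put
\[
\Sigma=\sum_{u\in U'}\bigl(D_{U\setminus\{u\}}(x,y)-D_U(x,y)\bigr).
\]
At most one term is nonzero, and that term is at most $2h$.

Let $x',y'$ divide $[x,y]$ into thirds, in the order $x,x',y',y$. Put $F=D_U(x,x')+D_U(y',y)$. For any single point $u$,
\[
D_u(x,x')+D_u(y',y)\ge\|x-y\|+\|x'-y'\|-\tfrac23t=\tfrac23t .
\]
If $F<\frac23t$, the two end trips therefore have different best centers. One of them survives any single removal, so $\Sigma\le F$ by (\ref{subtrip}). If $F\ge\frac23t$ and $t\ge h$, then $\Sigma\le2h\le3F$. In all cases,
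\[
\Sigma\le3F+2h\,\mathbf 1(t<h).
\]
For a random trip, each of $(x,x')$ and $(y',y)$ has a PDF that is supported in $\Omega\times\Omega$ and is at most $3^d\sup f$, hence at most $Cf$. Thus $\E\Sigma\le Ce(U)+Ch^{d+1}$. Dividing by $|U'|$ proves the lemma.
\end{proof}

An \emph{$(R,w)$-slab}, where $0<w\le R$, is a congruent copy of $\{(a,b)\in\R^{d-1}\times\R:\|a\|<R,\ |b|<w\}$. A center inserted into an empty slab is valuable.

\begin{lemma}\label{leminsert}
If $U$ misses an $(R,w)$-slab that lies in $\Omega$ and has center $z$, then $e(U)-e(U\cup\{z\})\ge cR^{d-1}w^{d+2}$.
\end{lemma}
\begin{proof}
Use the coordinates above, so that $z=0$. Consider the trips with
\[
x=(a,b),\quad \tfrac R8\le\|a\|\le\tfrac R4,\quad|b|\le\tfrac w8,\qquad
y=-sx+\xi,\quad1\le s\le2,\quad\xi\perp x,\quad\|\xi\|\le\tfrac w{10}.
\]
They form a set of measure at least $cR^{d-1}w\cdot Rw^{d-1}$. Both endpoints lie in the convex set $\{\|a\|\le\frac34R,\ |b|\le\frac12w\}$, which is at distance at least $w/4$ from $U$. Also $t\le R$. So (\ref{far}) gives $D_U(x,y)\ge w^2/(10R)$. On the other hand, $t\ge(1+s)\|x\|$ and $\|y\|\le s\|x\|+\|\xi\|^2/(2\|x\|)$, which give $D_z(x,y)\le w^2/(25R)$. Each of these trips gains at least $3w^2/(50R)$.
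\end{proof}

\begin{theorem}\label{thmslab}
Assume (H3). There is a constant $C$ such that, for every $n$, every optimal codebook with at most $n$ centers meets every $(R,w)$-slab in $\Omega$ with
\begin{align}
R^{d-1}w^{d+2}\ge C\gamma_n/n .
\end{align}
In the plane, the condition reads $Rw^4\ge Cn^{-5/2}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lemremove} to an optimal codebook in $\Omega$ with exactly $n+1$ centers. Since $n^{-1-1/d}\le\gamma_n$, we get $e_n-e_{n+1}\le C\gamma_n/n$. If an optimal codebook with at most $n$ centers misses the slab, Lemma \ref{leminsert} gives $e_n-e_{n+1}\ge cR^{d-1}w^{d+2}$.
\end{proof}

\begin{corollary}
Assume (H3), and let $U_n$ be optimal.
\begin{itemize}
\item[(a)] Let $B\subset\Omega$ be a ball of radius $R$, and let $\theta\ge1$. Suppose that $U_n\cap B$ is contained in a translated lattice with at most $\theta n$ points per unit volume. Then $R\le C\theta^2n^{-1/2}$ if $d=2$, and $R\le C_\theta\, n^{-2/(d(d-1)^2)}$ if $d\ge3$.
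\item[(b)] Let $d=2$, and let $z_n$ stay in a compact subset of the interior of $\Omega$. Let $P$ be a subsequential limit of $\sqrt n(U_n-z_n)$, in the sense of Kuratowski convergence of closed sets. For every $\epsilon\in(0,1]$, every segment of length $C\epsilon^{-4}$ passes within $\epsilon$ of $P$. In particular, no periodic or cut-and-project set contains $P$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) By Minkowski's theorem for the dual lattice, the translated lattice lies on parallel hyperplanes at least $2w$ apart, where $w=c(\theta n)^{-1/d}$. If $R<4w$, the bounds hold. Otherwise $B$ contains an empty $(R/2,w)$-slab, and Theorem \ref{thmslab} gives them.

(b) By Theorem \ref{thmslab}, the rescaled codebooks eventually meet any fixed $(C\epsilon^{-4},\epsilon)$-slab, so $P$ meets its closure. Periodic and cut-and-project sets miss an infinite strip, as shown in Section \ref{seclog}.
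\end{proof}

The property in (b) is the defining property of a dense forest, with visibility function $O(\epsilon^{-4})$ \cite{asw}.

\section{Other Powers of Errors}\label{secpower}
The failure of lattices is not confined to $r=1$. Consider (\ref{general}) with $d=L=2$, equal weights and $r>1$. Put $Z=\frac12(X_1+X_2)$ and $Y=X_1-X_2$. We assume:
\begin{itemize}
\item[(H4)] $Z$ and $Y$ are independent with finite $r$th moments, $Z$ has a positive continuous PDF $f_Z$, and $Y$ has a bounded rotation-invariant PDF.
\end{itemize}
This covers Example \ref{exnoise}. Up to a term independent of $u$, a center $u$ costs $\xi_Y(Z-u)$, where
\[
\xi_v(\zeta)\triangleq\|\zeta-v/2\|^r+\|\zeta+v/2\|^r-2\|v/2\|^r .
\]
Let $v\ne0$, and let $\zeta_1,\zeta_2$ be the components of $\zeta$ along and across $v$. The Taylor expansion used in \cite{koyuncu} gives, locally uniformly in $\zeta$ as $h\to0$,
\begin{align}\label{taylor}
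h^{-2}\xi_v(h\zeta)\to c_vQ_v(\zeta),\qquad Q_v(\zeta)\triangleq k\zeta_1^2+k^{-1}\zeta_2^2,\quad k\triangleq\sqrt{r-1},\quad c_v\triangleq rk\|v/2\|^{r-2}.
\end{align}
The form $Q_v$ has determinant one. For $r=2$ it is Euclidean, and the hexagonal pattern is asymptotically optimal. When it is strongly anisotropic, any lattice can be improved by moving a single center into a corridor.

\begin{theorem}\label{thmpower}
Assume (H4), and let $r>1$ satisfy $r/\sqrt{r-1}\ge93$. Let $U_n$ be optimal codebooks for (\ref{general}), and let $z_n\to z\in\R^2$ and $h_n\to0$. Then the counting measures of $P_n=(U_n-z_n)/h_n$ do not converge vaguely, along any subsequence, to that of a translated lattice.
\end{theorem}
\begin{proof}
Suppose they do. Shifting $z_n$ by $O(h_n)$, we may assume that $0\in P_n$ and that the limit is a lattice $\Lambda$ of covolume $\Delta$. Write $Z=z_n+h_n\zeta$ and $\Phi(\zeta)=h_n^{-2}\xi_v(h_n\zeta)$. We measure changes in $\delta$ in units of $h_n^4f_Z(z)\E c_Y$. Here $\E c_Y<\infty$ by (H4), and $c_Y$ is independent of the direction of $Y$.

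\emph{Uniform estimates.} Homogeneity, strict convexity and (\ref{taylor}) give $\xi_v(\zeta)\asymp(\|v\|+\|\zeta\|)^{r-2}\|\zeta\|^2$, with constants depending only on $r$. So there is $C_1=C_1(r)\ge1$ such that
\begin{align}\label{doubling}
\Phi(\zeta')\le C_1\Phi(\zeta)\ \text{ if }\|\zeta'\|\le3\|\zeta\|,\qquad
\Phi(\zeta')>\Phi(\zeta)\ \text{ if }\|\zeta'\|>C_1\|\zeta\| .
\end{align}
By the second inequality, for fixed $(\zeta,v)$ the minimum of $\Phi(\zeta-p)$ over $p\in P_n$ is attained in a fixed bounded set. It therefore converges to the minimum of $c_vQ_v(\zeta-p)$ over $p\in\Lambda$. The same holds with $0$ deleted from both sets.

By the first inequality and convexity, $\Phi$ has Lipschitz constant at most $C_1\Phi(\zeta)/\|\zeta\|$ on the ball of radius $2\|\zeta\|$. Let $\mu$ exceed the covering radius of $\Lambda$, and let $M>C_1\mu$. For large $n$ and every $\|\zeta\|\ge M$, some $p\in P_n$ lies within $\mu$ of $M\zeta/\|\zeta\|$. Then
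\[
\Phi(\zeta-p)\le\Bigl(1-\frac M{\|\zeta\|}\Bigr)\Phi(\zeta)+\frac{C_1\mu}{\|\zeta\|}\Phi(\zeta)<\Phi(\zeta).
\]
So the center $0$ serves only samples with $\|\zeta\|<M$. Its removal raises their rescaled cost by at most $C(1+\|v\|^{r-2})$, which is integrable against the law of $Y$.

\emph{Removal.} Let $\mathcal V$ be the Voronoi cell of $0$ in $\Lambda$ for the form $Q_v$. It is centrally symmetric and has area $\Delta$. Let $p_v$ be a $Q_v$-shortest nonzero vector of $\Lambda$. Sending all of $\mathcal V$ to $p_v$ costs
\[
\int_{\mathcal V}\bigl(Q_v(\zeta-p_v)-Q_v(\zeta)\bigr)\dd\zeta=\Delta\,Q_v(p_v)\le\tfrac2{\sqrt3}\Delta^2,
\]
by Hermite's bound. By dominated convergence, removing the center $z_n$ costs at most $\frac2{\sqrt3}\Delta^2+o(1)$ units.

\emph{Insertion.} Let $\tau$ be the unit vector along a Euclidean shortest vector of $\Lambda$. The rows of $\Lambda$ parallel to $\tau$ have a spacing $w$ with $w^4\ge\frac34\Delta^2$. Insert a point midway between two adjacent rows. In area-preserving coordinates $(a,b)$ that are centered at this point and make $Q_v$ Euclidean, the empty strip is $\{|b|<H\}$ with $H=\frac12wQ_v(\tau)^{-1/2}$. The gain for the form $Q_v$ is at least
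\[
\iint_{|b|<H}\bigl((H-|b|)^2-a^2-b^2\bigr)_+\dd a\dd b=\frac8{15}H^4=\frac{w^4}{30\,Q_v(\tau)^2}.
\]
The average of $Q_v(\tau)^{-2}$ over the direction of $v$ is
\[
\frac1{2\pi}\int_0^{2\pi}\frac{\mathrm d\theta}{(k\cos^2\theta+k^{-1}\sin^2\theta)^2}=\frac{k+k^{-1}}2=\frac r{2\sqrt{r-1}} .
\]
By Fatou's lemma, the insertion gains at least $\frac{93}{80}\Delta^2-o(1)$ units. The gain can only grow if $z_n$ has been removed first. Since $\frac{93}{80}>\frac2{\sqrt3}$, moving $z_n$ to the new position lowers $\delta$ for large $n$, contradicting optimality.
\end{proof}

\section{Conclusion}\label{secconc}
For two sources joined through a common center at a cost proportional to distance, we have found the order of the least average detour in every dimension $d\ge2$, and in the plane its asymptotic formula and the optimal point density. Lattices miss even the order of the planar optimum, and optimal codebooks do not crystallize.

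Three questions remain open. The constant $K$ is characterized by (\ref{omega}) and bounded, but we have not evaluated it. For $d\ge3$, we have not shown that $n^{2/(d-1)}e_n$ converges. Finally, we have not optimized the number $93$ in Theorem \ref{thmpower}, and we do not know for which $r\ne2$, if any, the hexagonal pattern is optimal.

\end{document}
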